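# Variational Inference with Fixed-Variance Mixtures of Gaussians Beats the Monte Carlo Rate at Every Local Minimum

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational inference (VI) with an equally weighted mixture of $n$ Gaussians of fixed variance is known to compute integrals with error $O(\sqrt{\log n/n})$, essentially the Monte Carlo rate. That guarantee requires a target that is itself a mixture of such Gaussians, and a global minimizer of a nonconvex objective. We show that, when the variance decreases slowly with $n$, the right exponent is $1$ and neither requirement is needed. For any smooth confining potential, in any dimension and without log-concavity, *every local minimizer* is within $n^{-1+\eta}$ of the target in total variation, with $\eta>0$ arbitrary. More generally, the error of a critical point is bounded in terms of its Morse index divided by $n$. Ratios of integrals of smooth compactly supported functions converge at the rate $n^{-2+2\eta}$. For smooth integrands, $n$ steps of plain gradient descent from a random start already give the rate $n^{-1+\eta}$. The exponent $1$ is optimal in total variation, and it cannot be reached through Pinsker's inequality.

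## 1 Introduction

Bayesian inference produces a distribution $\pi\propto e^{-V}$ on $\mathbb R^d$, and the quantities eventually reported are integrals against it: moments, predictions, probabilities of events. Markov chain Monte Carlo (MCMC) estimates them from $n$ samples with an error of order $n^{-1/2}$. Variational inference (Blei et al., 2017) instead replaces $\pi$ by the member of a tractable family that minimizes the reverse Kullback–Leibler (KL) divergence. Its error has an approximation part and an optimization part. For the Gaussian family, both have been analyzed in detail (Katsevich & Rigollet, 2024; Lambert et al., 2022; Diao et al., 2023), but for a fixed target the first cannot be sent to zero.

Huix et al. (2024) began the corresponding theory for the mixtures

$$\rho=\frac1n\sum_{i=1}^n\mathcal N(x_i,\epsilon^2 \mathrm I_d),\tag{1}$$

in which only the means are optimized. They prove a descent lemma, assuming that the iterates have bounded second moments. When $\pi$ is an infinite mixture of the same Gaussians and a certain integral is finite, they also bound the KL divergence of a global minimizer by $O(\log n/n)$. Pinsker's inequality turns this into an integration error $O(\sqrt{\log n/n})$, which they compare to that of MCMC.

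Two questions remain. Does optimizing $n$ particles give more than sampling them would? And does it do so at the points that an algorithm can find?

**Contributions.** We answer both questions positively, for smooth confining potentials that may have many modes. Fix $\eta\in(0,1)$ and let $\epsilon=n^{-\eta/(2d+4)}$.

- Every local minimizer satisfies $\mathrm{TV}(\rho,\pi)\le Cn^{-1+\eta}$. A critical point of Morse index $j$ satisfies the same bound multiplied by $1+j$ (Theorem 9).
- At every local minimizer, ratios of integrals of smooth compactly supported functions have error $O(n^{-2+2\eta})$. Perturbed gradient descent attains both rates in polynomially many steps (Corollary 10).
- The unmodified gradient descent of Huix et al., run for $n$ steps, integrates smooth functions with average error $O(n^{-1+\eta})$. Nothing is assumed about its trajectory (Theorem 7 and Corollary 8).
- For this $\epsilon$ and large $n$, every mixture (1) has $\mathrm{TV}\ge c/n$ and $\mathrm{KL}\ge c/n$ (Proposition 11). So our exponent is optimal, while Pinsker's inequality can never give more than $n^{-1/2}$.

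The main proof rests on the structure of the Hessian of the objective. It is a block-diagonal matrix plus an interaction term of low approximate rank. At a local minimizer, therefore, only a few blocks can have an appreciably negative eigenvalue. On the other hand, a weighted trace of the blocks is, to leading order, minus a weighted Fisher divergence between $\rho$ and $\pi$. We compare these two facts twice, first with a constant weight and then with a weight adapted to $\pi$. The second comparison doubles the exponent.

Section 2 introduces the objective and the estimates on which the proofs rest. Section 3 treats gradient descent, and Section 4 treats local minimizers and the lower bound. Section 5 discusses earlier work. Technical proofs are in the appendix.

**Notations.** We identify distributions with their densities, and write $\pi(g)=\int g\,d\pi$, $\mathrm{TV}(\rho,\pi)=\frac12\int|\rho-\pi|$ and $\langle y\rangle=(1+|y|^2)^{1/2}$. The density of $\mathcal N(0,\epsilon^2\mathrm I_d)$ is $k_\epsilon$, with $0<\epsilon\le1$ unless stated otherwise. The $L^p$ norm of a random variable is $\|\cdot\|_p$.

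A smooth function is *tame* if it and each of its derivatives are bounded by polynomials. If it depends on $n$, $\epsilon$, the means or other parameters, these polynomials must not. Constants $C$ may depend on $d$, on $V$, on the exponents in a statement and on the bounds of its test functions. They never depend on $n$, $\epsilon$, the step size or the means.

## 2 The mollified relative entropy

The following assumptions hold throughout.

**Assumption 1.** $V$ is smooth, and its derivatives of each order at least two are bounded. We set $L=\sup\|\nabla^2V\|$.

**Assumption 2.** There are $a,a'>0$ such that $y\cdot\nabla V(y)\ge a|y|^2-a'$ for all $y$.

They cover logistic regression with a Gaussian prior, and finite Gaussian mixtures with a common covariance. They imply that $\pi$ is bounded and has Gaussian tails.

For $x=(x_1,\dots,x_n)\in\mathbb R^{nd}$, let $F(x)=\mathrm{KL}(\rho|\pi)$ with $\rho$ as in (1). Let $\iota$ be uniform on $\{1,\dots,n\}$ and let $Z$ be an independent standard Gaussian vector. Put $X=x_\iota$ and $Y=X+\epsilon Z$, so that $Y\sim\rho$. The symbol $\mathbb E$ refers to these variables, with $x$ fixed. Define

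$$w=\nabla\log\frac\rho\pi,\qquad v=k_\epsilon\star w,\qquad \|v\|^2=\mathbb E|v(X)|^2,\qquad I=\mathbb E|w(Y)|^2 .$$

Differentiating the Gaussian kernel gives

$$\mathbb E[Z|Y]=-\epsilon\nabla\log\rho(Y)=\epsilon(\nabla V-w)(Y),\qquad \nabla v(z)=\epsilon^{-1}\mathbb E[w(z+\epsilon Z)Z^\top].\tag{2}$$

### 2.1 Algorithm

Move the means along $x+t\xi$, and denote derivatives at $t=0$ by dots. Then $\dot F=\int\dot\rho\log(\rho/\pi)$, whence $n\nabla_{x_i}F=v(x_i)$. The algorithm of Huix et al. is gradient descent on $nF$:

$$x^{l+1}=x^l-\gamma\, n\nabla F(x^l).\tag{3}$$

Likewise $\ddot F=\int\ddot\rho\log(\rho/\pi)+\int\dot\rho^2/\rho$. The matrix $\mathsf H=n\nabla^2F$ is therefore

$$\mathsf H=\mathrm{diag}\big(\nabla v(x_1),\dots,\nabla v(x_n)\big)+G,\qquad \frac{\xi^\top G\xi}{n}=\int\frac{\dot\rho^2}{\rho}=\frac1{\epsilon^{2}}\,\mathbb E\big[\mathbb E[\xi_\iota\cdot Z|Y]^2\big].\tag{4}$$

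### 2.2 Smoothness and confinement

The next two results, proved in Appendix A, remove the need for an assumption on the iterates.

**Proposition 1.** *For every $x$, we have $0\preceq G\preceq\epsilon^{-2}\mathrm I$ and $\|\mathsf H\|\le M:=L+4\epsilon^{-2}\log(2n)$. The map $x\mapsto\mathsf H$ is $Cn\epsilon^{-3}$-Lipschitz in operator norm.*

**Lemma 2.** *There are constants $C_p$ such that $\|X\|_p\le C_p$ for all $p<\infty$ in each of the following cases:*

*(a) $\max_i|v(x_i)|\le1$;*

*(b) $x$ is an iterate of (3), with $x^0\in[0,1]^{nd}$ and $\gamma\le\min(\epsilon^2,a/(2L^2))$.*

We call $x$ *confined* if it satisfies these moment bounds. By (2), $\|w(Y)\|_p\le C/\epsilon$ for confined $x$.

### 2.3 Three estimates

A *weight* is either $\omega=1$, or $\omega=\pi+\lambda$ with $0<\lambda\le1$. Set

$$I_\omega=\int\omega|w|^2\rho .$$

In this subsection $x$ is confined, $K\ge1$ is arbitrary, and constants do not depend on $\lambda$.

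Cauchy–Schwarz bounds a linear functional of $w$ by a multiple of $I^{1/2}$. Our first estimate says that at a critical point, smooth linear functionals of $w$ are quadratically small.

**Proposition 3.** *If $\omega$ is a weight and $f$ is a vector field with $f/\omega$ tame, then*

$$\big|\mathbb E[f(Y)\cdot w(Y)]\big|\le C\big(\|v\|+\epsilon^{3/2}I_\omega+\epsilon^K\big).$$

The second says that an error in the score makes the blocks of (4) negative on average.

**Proposition 4.** *There is $\epsilon_0>0$, depending only on $d$, $V$ and $K$, such that for $\epsilon\le\epsilon_0$ and every weight $\omega$,*

$$\mathbb E[\omega(X)\operatorname{div}v(X)]\le-\tfrac12I_\omega+C\big(\|v\|+\epsilon^K\big).$$

The third says that $G$ can compensate for this in only a few directions.

**Proposition 5.** *At most $C(\epsilon^{-d-1}+n\epsilon^K)$ eigenvalues of $G$ exceed $C\epsilon^K$.*

The proofs are in Appendices B and C. The following facts, established in Appendix D, convert bounds on $w$ into bounds on $\rho-\pi$.

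**Lemma 6.**

*(a) $\int(\sqrt\rho-\sqrt\pi)^2\le \mathrm{KL}(\rho|\pi)\le CI$.*

*(b) $\sup(\sqrt\rho-\sqrt\pi)^2\le C(\epsilon^{-d-1}I+\epsilon^K)$.*

*(c) $\int|\rho-\pi|\le C\int|w|\rho$.*

*(d) For every tame $g$ there is a tame field $f$, depending only on $g$ and $V$, such that $\rho(g)-\pi(g)=-\mathbb E[f(Y)\cdot w(Y)]$. If $g\in C_c^\infty$ and $\pi(g)=0$, one can take $f\in C_c^\infty$.*

## 3 Optimization Guarantees

We first bound the integration error along (3). The subscript $l$ refers to the iterate $x^l$, and $\mathbf E$ is the expectation over the initialization.

**Theorem 7.** *Let $x^0$ be uniform on $[0,1]^{nd}$ and let $0<\gamma\le\min(1/(4M),a/(2L^2))$. For every tame $g$, every $K\ge1$ and every $N\ge1$, with $T=\gamma N$,*

$$\frac1N\sum_{l<N}\mathbf E\,|\rho_l(g)-\pi(g)|\le C\left(\frac{\log((2+T)/\epsilon)}{T}+\frac1{n\epsilon^{d+3}}+\epsilon^K\right).$$

The proof tracks the entropy of the joint law of the particles, an idea that we take from Banerjee et al. (2025). Proposition 3 is what avoids a square root at the end.

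*Proof.* Since $\gamma\le1/(4M)\le\epsilon^2/8$, all iterates are confined, and the left side is bounded by a constant. We may therefore assume $\epsilon\le\epsilon_0$. Set

$$\delta=(n\epsilon^{d+3})^{-1}+\epsilon^K,\qquad A=\log((2+T)/\epsilon)+T\delta .$$

Propositions 1 and 5, the latter with exponent $K+2$, give $\operatorname{tr}G\le Cn\delta$ and $\|G\|_{HS}^2\le\epsilon^{-2}\operatorname{tr}G$. Bessel's inequality in (2) gives $\mathbb E\|\nabla v(X)\|_{HS}^2\le\epsilon^{-2}I$. By (4) and Proposition 4 with $\omega=1$,

$$\frac1n\operatorname{tr}\mathsf H\le-\frac I2+C(\|v\|+\delta),\qquad \frac\gamma n\|\mathsf H\|_{HS}^2\le\frac{2\gamma}{\epsilon^2}(I+C\delta)\le\frac I4+C\delta .$$

Because $\gamma\|\mathsf H\|\le1/4$, a step of (3) is a diffeomorphism of $\mathbb R^{nd}$. Let $nS_l$ be the differential entropy of $x^l$. The change of variables formula and the inequality $\log(1-t)\ge-t-t^2$ for $|t|\le1/2$ yield

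$$S_{l+1}-S_l=\frac1n\mathbf E\log\det(\mathrm I-\gamma\mathsf H_l)\ge\gamma\,\mathbf E\Big[\frac{I_l}4-C\|v_l\|-C\delta\Big].$$

We have $S_0=0$. Also $S_N\le C$, since Gaussians maximize entropy under a second moment bound. With $\mathcal I=\gamma\sum_{l<N}\mathbf EI_l$ and $\mathcal V=\gamma\sum_{l<N}\mathbf E\|v_l\|$, summation gives

$$\mathcal I\le C(A+\mathcal V).\tag{5}$$

Proposition 1 also gives the descent inequality $F_{l+1}\le F_l-\frac\gamma2\|v_l\|^2$. Moreover $F_0\le C\log(2/\epsilon)$, because $\rho\le\epsilon^{-d}$. Let $t_l=1+\gamma l$. Summing by parts and using Lemma 6(a),

$$\gamma\sum_{l<N}t_l\,\mathbf E\|v_l\|^2\le2\mathbf EF_0+2\gamma\sum_{l<N}\mathbf EF_l\le C(A+\mathcal I).$$

As $\gamma\sum_{l<N}t_l^{-1}\le CA$, Cauchy–Schwarz gives $\mathcal V^2\le CA(A+\mathcal I)$. Together with (5), this implies $\mathcal V+\mathcal I\le CA$.

Finally, Lemma 6(d) and Proposition 3 give $|\rho_l(g)-\pi(g)|\le C(\|v_l\|+I_l+\epsilon^K)$. The average of the expectations is thus at most $C(A/T+\epsilon^K)$. ∎

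**Corollary 8.** *Let $\eta\in(0,1)$ and $\epsilon=n^{-\eta/(2d+4)}$, and use the largest step size allowed in Theorem 7. For every tame $g$, an iterate drawn uniformly from the first $n$ has expected error at most $Cn^{-1+\eta}$.*

*Proof.* Here $n\ge T=\gamma n\ge cn^{1-\eta/3}/\log(2n)$. Take $K=(2d+4)/\eta$. ∎

## 4 Approximation Guarantees

We now drop the smoothness of the integrand. Say that $x$ is *$\theta$-critical with index at most $j$* if $\max_i|v(x_i)|\le\theta$ and $\mathsf H$ has at most $j$ eigenvalues below $-\theta$. Local minimizers satisfy this with $\theta=j=0$. They exist because the entropy of $\rho$ is bounded in $x$, so that $F$ is coercive. The following is our main result.

**Theorem 9.** *Let $K\ge1$ and $m\ge0$. Let $x$ be $\theta$-critical with index at most $j$, where $0\le\theta\le1$, and set*

$$\mathcal E=\epsilon^{-2d-4}\Big(\frac{1+j}{n}+\sqrt\theta\Big)+\epsilon^K .$$

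*Then, with constants independent of $n$, $\epsilon$, $\theta$, $j$ and $x$:*

*(i) $\displaystyle\int\langle y\rangle^m|\rho-\pi|\,dy\le C\mathcal E$;*

*(ii) $|\rho(g)|\le C\mathcal E^2$ for every $g\in C_c^\infty$ with $\pi(g)=0$.*

Part (i) covers all measurable integrands of polynomial growth. The bias is $O(\epsilon^K)$ for every $K$, although smoothing $\pi$ by $k_\epsilon$ creates a bias of order $\epsilon^2$: the optimized means undo the smoothing.

The index cannot be omitted. Placing all means at a minimizer of $k_\epsilon\star V$ gives a critical point at which $\rho$ is a single narrow Gaussian. For small $\epsilon$ its index is at least $(n-1)d$.

*Proof.* By Lemma 2, $x$ is confined, so both left sides are bounded by constants. Put $\delta=\epsilon^{d+3}\mathcal E$. We use the results of Section 2.3 with the exponent $K'=2(K+d+3)$, for which

$$\theta+\epsilon^{K'}\le\delta^2 .$$

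We may assume $\mathcal E\le1$ and $\epsilon\le\epsilon_0$, since otherwise $\mathcal E$ is bounded below by a positive constant.

**Step 1: few blocks are negative.** Let $C_0$ be the constant in Proposition 5. Let $B$ be the set of indices $i$ for which the symmetric matrix $\nabla v(x_i)$ has an eigenvalue below $-\theta-C_0\epsilon^{K'}$.

The block-diagonal matrix $\mathsf H-G$ has at least $|B|$ such eigenvalues. But $\mathsf H\succeq-\theta$ on a subspace of codimension at most $j$, and $G\preceq C_0\epsilon^{K'}$ on a subspace of codimension at most $C_0(\epsilon^{-d-1}+n\epsilon^{K'})$. Intersecting the two subspaces and applying the min-max principle, we get

$$|B|\le j+C_0(\epsilon^{-d-1}+n\epsilon^{K'})\le Cn\delta .$$

The corresponding part of the mixture, $\rho_B=\frac1n\sum_{i\in B}k_\epsilon(\cdot-x_i)$, therefore satisfies

$$\rho_B\le\rho,\qquad\rho_B\le C\epsilon^{-d}\delta\le C\mathcal E.\tag{6}$$

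**Step 2: an inequality for every weight.** For $i\notin B$ we have $\operatorname{div}v(x_i)\ge-C\delta^2$. For $i\in B$ we use (2). Since weights are uniformly bounded, Proposition 4 gives

$$I_\omega\le C\delta^2+2\epsilon^{-1}\,\mathbb E\big[1_{\iota\in B}\,\omega(X)\,|Z|\,|w(Y)|\big].$$

On the event where $|X|$ and $|Z|$ are both at most $\epsilon^{-1/2}$, we have $|V(Y)-V(X)|\le C$, hence $\omega(X)\le C\omega(Y)$. By confinement, the complement has probability $O(\epsilon^q)$ for every $q$. Its contribution is at most $C\epsilon^{K'}$ by Hölder's inequality. Cauchy–Schwarz then gives

$$I_\omega\le C\delta^2+\frac C\epsilon\Big(\frac{|B|}{n}\Big)^{1/2}\Big(\int\omega^2|w|^2\rho_B\Big)^{1/2}.$$

The last integral is at most $I_\omega\sup(\omega\rho_B/\rho)$. Absorbing $I_\omega^{1/2}$ into the left side, we obtain

$$I_\omega\le C\delta^2+C\epsilon^{-2}\delta\,\sup\frac{\omega\rho_B}{\rho}.\tag{7}$$

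**Step 3: the constant weight.** With $\omega=1$, (6) and (7) give $I\le C\epsilon^{-2}\delta=C\epsilon^{d+1}\mathcal E$. By Lemma 6(b), $(\sqrt\rho-\sqrt\pi)^2\le C\mathcal E$ everywhere. Hence

$$\pi+\mathcal E\le C(\rho+\mathcal E),\qquad\rho\le C(\pi+\mathcal E).\tag{8}$$

**Step 4: the adapted weight.** Now take $\omega=\pi+\mathcal E$. By (8) and both bounds in (6),

$$\omega\rho_B\le C(\rho\,\rho_B+\mathcal E\rho_B)\le C\mathcal E\rho .$$

Thus (7) gains a second factor $\mathcal E$:

$$I_\omega\le C\epsilon^{d+1}\mathcal E^2.\tag{9}$$

**Step 5: conclusion.** By (8), confinement and $\mathcal E\ge\epsilon^K$,

$$\int\frac\rho\omega\le C\,\mathrm{vol}\{|y|\le1/\epsilon\}+\frac{\mathbb P(|Y|>1/\epsilon)}{\mathcal E}\le C\epsilon^{-d}.$$

Lemma 6(c), Cauchy–Schwarz and (9) give

$$\int|\rho-\pi|\le CI_\omega^{1/2}\Big(\int\frac\rho\omega\Big)^{1/2}\le C\epsilon^{1/2}\mathcal E .$$

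The region $\{\langle y\rangle^m\le\epsilon^{-1/2}\}$ thus contributes at most $C\mathcal E$ to (i). Its complement contributes at most $C\epsilon^K$, by the moment bounds on $\rho$ and $\pi$. This proves (i).

For (ii), take $f\in C_c^\infty$ from Lemma 6(d). On its support $\omega\ge\pi\ge c>0$, so $f/\omega$ is tame uniformly in $\mathcal E$. Proposition 3 and (9) give $|\rho(g)|\le C(\theta+I_\omega+\epsilon^{K'})\le C\mathcal E^2$. ∎

**Corollary 10.** *Let $\eta\in(0,1)$ and $\epsilon=n^{-\eta/(2d+4)}$. Let $g_1,g_2\in C_c^\infty$ with $\pi(g_2)\ne0$. For large $n$, the bounds*

$$\mathrm{TV}(\rho,\pi)\le Cn^{-1+\eta},\qquad\left|\frac{\rho(g_1)}{\rho(g_2)}-\frac{\pi(g_1)}{\pi(g_2)}\right|\le Cn^{-2+2\eta}$$

*hold:*

*(a) at every local minimizer of $F$;*

*(b) at the limit of (3) whenever it exists, for $\gamma<1/M$ and Lebesgue-almost every $x^0$;*

*(c) with probability at least $1-1/n$ at the output of perturbed gradient descent, run from any $x^0\in[0,1]^{nd}$ for at most $Cn^{13}$ steps.*

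*Proof.* Take $K=(2d+4)/\eta$. If $j=0$ and $\theta\le n^{-2}$, then $\mathcal E\le3n^{-1+\eta}$. The first bound is then Theorem 9(i). The second follows from (ii) applied to $g_1-g_2\,\pi(g_1)/\pi(g_2)$, since $\rho(g_2)\to\pi(g_2)$. This proves (a).

Lee et al. (2019) prove the following for a $C^2$ function with $M$-Lipschitz gradient and a step size below $1/M$. The starting points from which gradient descent converges to a point with a negative Hessian eigenvalue form a null set. This gives (b).

For (c) we use Jin et al. (2017, Theorem 3). Let $\phi\ge0$ on $\mathbb R^{nd}$ have $M$-Lipschitz gradient and $M'$-Lipschitz Hessian, and let $\tau\le M^2/M'$ and $\Delta\ge\phi(x^0)$. With probability $1-\zeta$, their algorithm returns a point with $|\nabla\phi|\le\tau$ and $\nabla^2\phi\succeq-\sqrt{M'\tau}$, in

$$O\big(M\Delta\tau^{-2}\log^4(ndM\Delta/(\tau^2\zeta))\big)$$

steps. By Proposition 1 we can take $\phi=nF$, $M'=Cn\epsilon^{-3}$, $\tau=n^{-4}/M'$, $\Delta=Cn\log(2/\epsilon)$ and $\zeta=1/n$. The output is $n^{-2}$-critical with index $0$. The number of steps is at most $Cn^{11}\epsilon^{-8}\log^6 n\le Cn^{13}$. ∎

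We have not tried to optimize the number of steps in (c). The exponent of the total variation error, however, cannot be improved.

**Proposition 11.** *Suppose that $\kappa:=(1+\epsilon\sqrt{2L})^2\le2$. Every mixture (1) satisfies*

$$\mathrm{TV}(\rho,\pi)\ge\tfrac12(4n)^{-\kappa},\qquad\mathrm{KL}(\rho|\pi)\ge\tfrac1{12}(4n)^{-\kappa}.$$

*If $\pi$ is not of the form $k_\sigma\star\nu$ for any $\sigma>0$ and any probability measure $\nu$, then $\inf_{\epsilon>0}\inf_x\mathrm{TV}(\rho,\pi)=n^{-1+o(1)}$.*

The last condition holds whenever $\pi$ does not extend to an entire function. Logistic regression posteriors, which have complex poles, are an example.

*Proof.* Fix a unit vector $e$ and let $Q(t)=\pi(e\cdot y>t)$. From $V(y-se)\le V(y)-s\,e\cdot\nabla V(y)+Ls^2/2$ we get $\int\exp(s\,e\cdot\nabla V)\,d\pi\le\exp(Ls^2/2)$. Jensen's inequality on the half-space, optimized over $s$, yields

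$$-Q'(t)=\int_{e\cdot y>t}e\cdot\nabla V\,d\pi\le Q(t)\sqrt{2L\log(1/Q(t))}.$$

So $\sqrt{\log(1/Q)}$ is $\sqrt{L/2}$-Lipschitz. Choose $t$ with $Q(t)=1/(4n)$, and let $t'=t+2\epsilon\sqrt{\log(4n)}$. Then $Q(t')\ge(4n)^{-\kappa}$.

If $e\cdot x_i\ge t$ for some $i$, then $\rho(e\cdot y>t)\ge1/(2n)=2Q(t)$. Otherwise, $\rho(e\cdot y>t')\le\frac12(4n)^{-2}\le Q(t')/2$. In both cases there is a set $U$ such that one of $\rho(U),\pi(U)$ is at least $(4n)^{-\kappa}$ and at least twice the other. The bound on TV follows. So does the bound on KL, since $\mathrm{KL}(\rho|\pi)\ge(\sqrt{\rho(U)}-\sqrt{\pi(U)})^2$ and $(1-2^{-1/2})^2>1/12$.

In the last claim, the upper bound is Corollary 10. For the lower bound fix a small $\sigma>0$. Mixtures with $\epsilon\ge\sigma$ have the form $k_\sigma\star\nu$. This class is closed in total variation, because tightness of $k_\sigma\star\nu_l$ implies tightness of $\nu_l$. It is thus at a positive distance from $\pi$. For $\epsilon\le\sigma$ the first part applies, with $\kappa\le(1+\sigma\sqrt{2L})^2$. Let $n\to\infty$ and then $\sigma\to0$. ∎

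## 5 Related work

*Guarantees for VI on mixtures.* The closest result is the approximation bound of Huix et al. (2024), which Petit-Talamon et al. (2025) extend to unequal variances. It concerns global minimizers and well-specified targets. Unlike ours, it tends to zero at a fixed $\epsilon$. Soletskyi et al. (2024) and Fogliani et al. (2026) study mode collapse with few components. Theorem 9 excludes it at local minimizers once $\epsilon$ is small and $n$ is large in terms of the target. With free weights, far faster approximation is possible (Ma et al., 2024). Kruijer et al. (2010) remove the smoothing bias of Gaussian mixtures by iterated corrections, and a similar iteration appears in our proof of Proposition 3.

*Integration faster than Monte Carlo.* Discrepancy methods construct equally weighted points with kernel error close to $1/n$, by thinning a much larger sample (Phillips & Tai, 2020; Dwivedi & Mackey, 2024). The existence of accurate configurations is thus to be expected. Our contribution is that all local minimizers of the VI objective are accurate. Xu et al. (2022) bound the quantization error of kernel discrepancy minimizers and observe fast rates for particle algorithms numerically. Chen et al. (2025) show that stationary points of the maximum mean discrepancy have integration errors of smaller order than the discrepancy itself. Katsevich & Rigollet (2024) use stationarity to show that Gaussian VI estimates the mean unusually well. Proposition 3 is in the same spirit, and resembles the Aubin–Nitsche duality argument for finite elements.

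*Particle systems and landscapes.* The joint entropy method of Banerjee et al. (2025) was developed for Stein variational gradient descent. Balasubramanian (2026) applies it to particles driven by kernel density scores. The blocks in (4) are the splitting matrices of Liu et al. (2019). Dimension counting at second-order critical points is familiar from the Burer–Monteiro method (Boumal et al., 2016). Interpolation between derivatives of Gaussian mixtures, which we use in Appendix B, appears in Jiang & Zhang (2009).

## 6 Conclusion

For smooth confining targets, optimizing the means of $n$ equally weighted Gaussians doubles the Monte Carlo exponent. This holds in total variation and at every local minimizer, so nonconvexity costs nothing in the exponent.

The comparison with Monte Carlo is per particle, not per arithmetic operation, and we assume that the Gaussian expectations in (3) are computed exactly. The exponent does not depend on the dimension. The constants do, and they also depend on the barriers between the modes of $\pi$. It remains open whether unperturbed gradient descent attains the total variation rate in polynomial time, and whether $n^\eta$ can be replaced by a power of $\log n$ for analytic potentials.

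## References

- Bakry, D., Barthe, F., Cattiaux, P., Guillin, A. A simple proof of the Poincaré inequality for a large class of probability measures. *Electron. Commun. Probab.*, 2008.
- Balasubramanian, K. Finite-particle convergence rates for conservative and non-conservative drifting models. arXiv:2605.22795, 2026.
- Banerjee, S., Balasubramanian, K., Ghosal, P. Improved finite-particle convergence rates for Stein variational gradient descent. *ICLR*, 2025.
- Blei, D., Kucukelbir, A., McAuliffe, J. Variational inference: a review for statisticians. *JASA*, 2017.
- Boumal, N., Voroninski, V., Bandeira, A. The non-convex Burer–Monteiro approach works on smooth semidefinite programs. *NeurIPS*, 2016.
- Cattiaux, P., Guillin, A., Wu, L. A note on Talagrand's transportation inequality and logarithmic Sobolev inequality. *Probab. Theory Related Fields*, 2010.
- Chen, Z., Karvonen, T., Kanagawa, H., Briol, F.-X., Oates, C. Stationary MMD points for cubature. Preprint, 2025.
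- Diao, M., Balasubramanian, K., Chewi, S., Salim, A. Forward-backward Gaussian variational inference via JKO in the Bures–Wasserstein space. *ICML*, 2023.
- Dwivedi, R., Mackey, L. Kernel thinning. *JMLR*, 2024.
- Fogliani, L., Loureiro, B., Gabrié, M. Annealing in variational inference mitigates mode collapse: a theoretical study on Gaussian mixtures. arXiv:2602.12923, 2026.
- Huix, T., Korba, A., Durmus, A., Moulines, E. Theoretical guarantees for variational inference with fixed-variance mixture of Gaussians. *ICML*, 2024.
- Jiang, W., Zhang, C.-H. General maximum likelihood empirical Bayes estimation of normal means. *Ann. Statist.*, 2009.
- Jin, C., Ge, R., Netrapalli, P., Kakade, S., Jordan, M. How to escape saddle points efficiently. *ICML*, 2017.
- Katsevich, A., Rigollet, P. On the approximation accuracy of Gaussian variational inference. *Ann. Statist.*, 2024.
- Kruijer, W., Rousseau, J., van der Vaart, A. Adaptive Bayesian density estimation with location-scale mixtures. *Electron. J. Stat.*, 2010.
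- Lambert, M., Chewi, S., Bach, F., Bonnabel, S., Rigollet, P. Variational inference via Wasserstein gradient flows. *NeurIPS*, 2022.
- Lee, J., Panageas, I., Piliouras, G., Simchowitz, M., Jordan, M., Recht, B. First-order methods almost always avoid strict saddle points. *Math. Program.*, 2019.
- Liu, Q., Wu, L., Wang, D. Splitting steepest descent for growing neural architectures. *NeurIPS*, 2019.
- Ma, Y., Wu, Y., Yang, P. On the best approximation by finite Gaussian mixtures. arXiv:2404.08913, 2024.
- Petit-Talamon, M., Lambert, M., Korba, A. Variational inference with mixtures of isotropic Gaussians. *NeurIPS*, 2025.
- Phillips, J., Tai, W. M. Near-optimal coresets of kernel density estimates. *Discrete Comput. Geom.*, 2020.
- Soletskyi, R., Gabrié, M., Loureiro, B. A theoretical perspective on mode collapse in variational inference. arXiv:2410.13300, 2024.
- Xu, L., Korba, A., Slepčev, D. Accurate quantization of measures via interacting particle-based optimization. *ICML*, 2022.

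## Appendix

Appendix A proves the results of Section 2.2, and Appendices B to D prove those of Section 2.3.

We write $D_k=\epsilon\partial_k$ and $r_\alpha=D^\alpha\rho/\rho$ for a multi-index $\alpha$. With $\mathrm{He}_\alpha$ the Hermite polynomials and $e_k$ the unit multi-indices,

$$r_\alpha(Y)=(-1)^{|\alpha|}\,\mathbb E[\mathrm{He}_\alpha(Z)|Y],\qquad r_{\alpha+e_k}=D_kr_\alpha+r_\alpha r_{e_k}.\tag{10}$$

By Jensen's inequality, $\|r_\alpha(Y)\|_p\le C$ for every configuration $x$.

## A Proofs of Proposition 1 and Lemma 2

Let $(\iota',Z')$ be a conditionally independent copy of $(\iota,Z)$ given $Y$, and let $X'=x_{\iota'}$. Then $(X',Z')$ has the law of $(X,Z)$, and $X-X'=\epsilon(Z'-Z)$.

*Proof of Proposition 1.* The bounds on $G$ follow from (4) and Jensen's inequality.

We have $\epsilon^2\nabla^2\log\rho(Y)=\mathrm{Cov}(Z|Y)-\mathrm I$, so

$$\nabla v(x_i)=\mathbb E\big[\nabla^2V(Y)+\epsilon^{-2}(\mathrm{Cov}(Z|Y)-\mathrm I)\,\big|\,\iota=i\big].$$

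Moreover $0\preceq\mathbb E[\mathrm{Cov}(Z|Y)\,|\,\iota=i]\preceq\mathbb E[Z'Z'^\top|\,\iota=i]$. The event $\{\iota=i\}$ has probability $1/n$. So for a unit vector $e$, Jensen's inequality gives

$$\mathbb E[(e\cdot Z')^2\,|\,\iota=i]\le4\log\big(n\,\mathbb E\exp((e\cdot Z')^2/4)\big)=4\log(\sqrt2\,n).$$

The eigenvalues of $\mathsf H$ therefore lie in $[-L-\epsilon^{-2},M]\subset[-M,M]$.

For $|\xi|\le1$, the third derivative of $F$ along $x+t\xi$ is

$$\mathbb E\big[\nabla^3(V+\log\rho)(Y)[\xi_\iota,\xi_\iota,\xi_\iota]\big]+3\int\frac{\dot\rho\,\ddot\rho}{\rho}-\int\frac{\dot\rho^3}{\rho^2}.$$

The entries of $\epsilon^3\nabla^3\log\rho$ are polynomials in the $r_\alpha$. The functions $\epsilon\dot\rho/\rho$ and $\epsilon^2\ddot\rho/\rho$, evaluated at $Y$, are the conditional expectations of $\xi_\iota\cdot Z$ and $(\xi_\iota\cdot Z)^2-|\xi_\iota|^2$. Each term is thus $O(\epsilon^{-3})$, and polarization gives the Lipschitz bound. ∎

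*Proof of Lemma 2.* Let $p\ge2$ be even and let $u=v-\nabla V$. By (2),

$$u(X)=\mathbb E[\nabla V(Y)-\nabla V(X)\,|\,\iota]-\epsilon^{-1}\mathbb E[Z'|\,\iota].$$

The first term is bounded by $L\sqrt d$, and $\|u(X)\|_p\le C/\epsilon$.

Let $\Theta$ be a field with $|\Theta(y)|\le C\langle y\rangle^{p-1}$ and $|\nabla\Theta(y)|\le C\langle y\rangle^{p-2}$. Since $\mathbb E[\Theta(X')\cdot Z']=0$,

$$\epsilon^{-1}\big|\mathbb E[\Theta(X)\cdot Z']\big|\le C\,\mathbb E\big[(\langle X\rangle+\langle X'\rangle)^{p-2}|Z-Z'||Z'|\big].$$

Hölder's inequality then gives

$$\big|\mathbb E[\Theta(X)\cdot u(X)]\big|\le C(1+\|X\|_p)^{p-1}.\tag{11}$$

(a) Take $\Theta(y)=|y|^{p-2}y$. By Assumption 2 and (11),

$$a\|X\|_p^p-a'\|X\|_p^{p-2}\le\mathbb E[\Theta(X)\cdot(v-u)(X)]\le C(1+\|X\|_p)^{p-1}.$$

Hence $\|X\|_p\le C$.

(b) Let $\Psi(y)=y-\gamma\nabla V(y)$. The assumptions and $\gamma\le a/(2L^2)$ give $\gamma a\le1/2$ and $|\Psi(y)|^2\le(1-\gamma a)|y|^2+C\gamma$. By convexity, $|\Psi(y)|^p\le(1-\gamma a)|y|^p+C\gamma$. A step of (3) maps $X$ to $\Psi(X)-\gamma u(X)$. With $\Theta=|\Psi|^{p-2}\Psi$, Taylor's formula gives

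$$|\Psi-\gamma u|^p\le|\Psi|^p-p\gamma\,\Theta\cdot u+C\big(\gamma^2|u|^2|\Psi|^{p-2}+\gamma^p|u|^p\big).$$

Since $\gamma\le\epsilon^2$, we have $\|\gamma u(X)\|_p\le C\sqrt\gamma$. By (11), the $p$-th moments $m_l$ of the iterates satisfy

$$m_{l+1}\le(1-\gamma a)m_l+C\gamma\big(1+m_l^{1-1/p}\big)\le(1-\gamma a/2)m_l+C'\gamma .$$

They are therefore bounded uniformly in $l$. ∎

## B Proofs of Propositions 3 and 4

Throughout, $x$ is confined and $\omega$ is a weight. If $\omega=\pi+\lambda$, then $\nabla\log\omega=-\chi\nabla V$, where $\chi=\pi/\omega\in(0,1)$ satisfies $\nabla\chi=-\chi(1-\chi)\nabla V$. So $\nabla\log\omega$ is tame, uniformly in $\lambda$.

We use three classes of smooth functions on $\mathbb R^d$. All bounds are uniform in $n$, $\epsilon$, $\lambda$ and $x$, and vector fields are treated coordinatewise.

- A function $f$ is *$\omega$-tame* if $f/\omega$ is tame. Such functions are tame. The class is stable under differentiation and under multiplication by tame functions.
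- A function $h$ is *regular* if $\|D^\alpha h(Y)\|_p\le C_{\alpha,p}$ for all $\alpha$ and all $p<\infty$. Regular functions form an algebra stable under each $D_k$. It contains the tame functions, by confinement, and the $r_\alpha$, by (10). In particular $W:=\epsilon w$ is regular.
- A function is *small* if it is a sum of boundedly many terms $h\,D^\alpha W_k$, with $h$ regular and $|\alpha|$ bounded. Small functions form an ideal of the regular functions, stable under each $D_k$.

**Lemma 12.** *For every small field $s$ and every $K$,*

$$\big|\mathbb E[(\omega\,s\cdot w)(Y)]\big|\le C(\epsilon^{1/2}I_\omega+\epsilon^K).$$

*Proof.* Write $\|h\|_\omega^2=\int\omega|h|^2\rho$ and $A=\|W\|_\omega=\epsilon I_\omega^{1/2}$. Note that $A\le C$. Let $\mathcal J$ be the class of regular $s$ such that $\|s\|_\omega\le C_\beta A^{1-\beta}$ for every $\beta\in(0,1)$. It is an ideal, because for regular $h$ Hölder's inequality gives

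$$\|hs\|_\omega\le\|s\|_\omega^{1-\beta}\,\big\||h|^{1/\beta}s\big\|_\omega^{\beta}\le C\|s\|_\omega^{1-\beta}.$$

Let $\sigma=\sqrt{\omega\rho}$ and $\psi=\sigma W_k$. The functions $D_l\log\sigma$ are regular, hence so is every $D^\alpha\sigma/\sigma$. Consequently $\|D^\alpha\psi\|_{L^2(dy)}\le C_\alpha$ for all $\alpha$, while $\|\psi\|_{L^2(dy)}\le A$. For any integer $q>|\alpha|$, Plancherel's theorem and Hölder's inequality give

$$\|D^\alpha\psi\|_{L^2(dy)}\le CA^{1-|\alpha|/q}.$$

Thus $\sigma^{-1}D^\alpha\psi\in\mathcal J$. By Leibniz's rule, this function is $D^\alpha W_k$ plus regular multiples of lower derivatives of $W_k$. Induction on $|\alpha|$ shows that $D^\alpha W_k\in\mathcal J$. So every small function lies in $\mathcal J$.

Distinguishing the cases $A\ge\epsilon^{1/(2\beta)}$ and $A<\epsilon^{1/(2\beta)}$, we find

$$A^{1-\beta}\le\epsilon^{-1/2}A+\epsilon^{(1-\beta)/(2\beta)}.$$

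For $\beta$ small enough this gives $\|s\|_\omega\le C(\epsilon^{1/2}I_\omega^{1/2}+\epsilon^{K+1})$. The claim follows from Cauchy–Schwarz and $I_\omega^{1/2}\le C/\epsilon$. ∎

**Lemma 13.** *For every $\alpha$, we have $\mathbb E[Z^\alpha|Y]=t_\alpha(Y)+s_\alpha(Y)$ with $t_\alpha$ tame and $s_\alpha$ small.*

*Proof.* Monomials are linear combinations of Hermite polynomials, so by (10) it suffices to decompose $r_\alpha$. The functions $p_\alpha=D^\alpha\pi/\pi$ are tame and satisfy the same recursion as $r_\alpha$. Since $r_{e_k}-p_{e_k}=W_k$,

$$r_{\alpha+e_k}-p_{\alpha+e_k}=D_k(r_\alpha-p_\alpha)+(r_\alpha-p_\alpha)\,r_{e_k}+p_\alpha W_k .$$

As $r_0=p_0=1$, induction shows that $r_\alpha-p_\alpha$ is small. ∎

Fix an integer $q\ge K+2$. Below, $O(\epsilon^q)$ denotes a random variable whose $L^p$ norm is at most $C\epsilon^q$ for each $p<\infty$. For tame $b$, Taylor's formula at $Y$ gives

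$$b(X)=b(Y)+\epsilon\sum_{1\le|\alpha|<q}c_\alpha\,\partial^\alpha b(Y)\,Z^\alpha+O(\epsilon^q),\qquad c_\alpha=\frac{(-1)^{|\alpha|}\epsilon^{|\alpha|-1}}{\alpha!}.\tag{12}$$

*Proof of Proposition 3.* The operator $\mathcal Rb=\sum_{1\le|\alpha|<q}c_\alpha t_\alpha\partial^\alpha b$ preserves $\omega$-tame functions. Hence

$$b=\sum_{l<q}(-\epsilon\mathcal R)^lf$$

is $\omega$-tame, and $b+\epsilon\mathcal Rb=f-(-\epsilon\mathcal R)^qf$. Conditioning (12) on $Y$ and using Lemma 13, we get

$$\mathbb E[b(X)|Y]=f(Y)+\epsilon\,(\omega s)(Y)+O(\epsilon^q),\qquad s=\sum_{1\le|\alpha|<q}c_\alpha s_\alpha\frac{\partial^\alpha b}{\omega}.$$

The field $s$ is small. Take the scalar product with $w(Y)$, and then expectations. The left side becomes $\mathbb E[b(X)\cdot w(Y)]=\mathbb E[b(X)\cdot v(X)]$, which is at most $C\|v\|$ in absolute value. By Lemma 12, the term in $s$ contributes at most $C(\epsilon^{3/2}I_\omega+\epsilon^K)$. The remainder contributes at most $C\epsilon^{q-1}$. ∎

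*Proof of Proposition 4.* By (2),

$$\mathbb E[\omega(X)\operatorname{div}v(X)]=\mathbb E\big[w(Y)\cdot\epsilon^{-1}\mathbb E[\omega(X)Z|Y]\big].$$

Apply (12) to $b=\omega$, multiply by $Z_k/\epsilon$ and condition on $Y$. Using (2) for the leading term and Lemma 13 for the others,

$$\epsilon^{-1}\mathbb E[\omega(X)Z|Y]=(-\omega w+f+\omega s)(Y)+O(\epsilon^{q-1}),$$

where

$$f_k=\omega\,\partial_kV+\sum_{1\le|\alpha|<q}c_\alpha t_{\alpha+e_k}\partial^\alpha\omega,\qquad s_k=\sum_{1\le|\alpha|<q}c_\alpha s_{\alpha+e_k}\frac{\partial^\alpha\omega}{\omega}.$$

The field $f$ is $\omega$-tame and the field $s$ is small. Proposition 3 and Lemma 12 give

$$\mathbb E[\omega(X)\operatorname{div}v(X)]\le-(1-C\epsilon^{1/2})I_\omega+C(\|v\|+\epsilon^K).$$

It remains to choose $\epsilon_0$ with $C\epsilon_0^{1/2}\le1/2$. ∎

## C Proof of Proposition 5

Let $\ell=\epsilon^{1/(2d)}$ and fix an integer $q\ge d(K+2)$. Cover the ball $\{|y|\le1/\ell\}$ by disjoint cubes of diameter $\epsilon\ell$. At most $C(\epsilon\ell^2)^{-d}=C\epsilon^{-d-1}$ cubes are needed. Let $E$ be the space of $\xi\in\mathbb R^{nd}$ satisfying two conditions:

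- $\xi_i=0$ whenever $|x_i|>1/\ell$;
- $\sum_{i:\,x_i\in Q}P(x_i)\,\xi_i=0$ for every cube $Q$ and every polynomial $P$ of degree less than $q$.

By confinement and Markov's inequality, $E$ has codimension at most $C(\epsilon^{-d-1}+n\epsilon^K)$.

Let $\xi\in E$, and recall that $\dot\rho(y)=-\frac1n\sum_i\xi_i\cdot\nabla k_\epsilon(y-x_i)$. In each cube, expand $x'\mapsto\nabla k_\epsilon(y-x')$ to degree $q-1$ about the center. The polynomial parts cancel in the sum.

Write $z=(y-x_i)/\epsilon$. For $|z'-z|\le1$ we have $\exp(-|z'|^2/2)\le\exp(-|z|^2/2+|z|)$. The Taylor remainder at $x_i$ is therefore at most $C\ell^q\epsilon^{-1}\exp(2|z|)\,k_\epsilon(y-x_i)$. Hence

$$\Big|\frac{\dot\rho}{\rho}\Big|(Y)\le C\ell^q\epsilon^{-1}\,\mathbb E\big[|\xi_\iota|\exp(2|Z|)\,\big|\,Y\big].$$

By Jensen's inequality and the independence of $\iota$ and $Z$,

$$\xi^\top G\xi\le C\ell^{2q}\epsilon^{-2}|\xi|^2\le C\epsilon^K|\xi|^2 .$$

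The min-max principle concludes the proof. ∎

## D Proof of Lemma 6

(a) The first inequality is classical. The second is the logarithmic Sobolev inequality. It holds whenever $\nabla^2V$ is bounded below and $y\cdot\nabla V(y)\ge c|y|^2$ outside a ball, for some $c>0$ (Cattiaux et al., 2010).

(b) Let $\psi=\sqrt\rho-\sqrt\pi$. The function $D^\alpha\sqrt\rho/\sqrt\rho$ is regular and $D^\alpha\sqrt\pi/\sqrt\pi$ is tame. So $\|D^\alpha\psi\|_{L^2(dy)}\le C_\alpha$ for all $\alpha$. Split the Fourier inversion integral at frequency $R$ and apply Cauchy–Schwarz to each part. For any integer $q>d/2$, this gives

$$\sup|\psi|\le CR^{d/2}\big(\|\psi\|_{L^2(dy)}+(\epsilon R)^{-q}\big).$$

Take $R=\epsilon^{-1-1/d}$ and $q$ large, and use (a).

(c) We follow the Lyapunov argument of Bakry et al. (2008). Let $u(y)=y/\langle y\rangle$. By Assumption 2, there is a ball $U$ such that $u\cdot\nabla V-\operatorname{div}u\ge1-C1_U$. Let $h=\rho/\pi$ and let $\bar h$ be its Lebesgue average over $U$. Integration by parts and the $L^1$ Poincaré inequality on $U$ give

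$$\int|h-\bar h|\,\pi\le\int u\cdot\nabla|h-\bar h|\;\pi+C\int_U|h-\bar h|\le C\int|\nabla h|\,\pi .$$

Finally, $\int|\rho-\pi|\le2\int|h-\bar h|\pi$ and $|\nabla h|\pi=|w|\rho$.

(d) Let $h=(g-\pi(g))\pi$. It suffices to find $f$ with $\operatorname{div}(\pi f)=h$, since then

$$\rho(g)-\pi(g)=\int\frac\rho\pi\operatorname{div}(\pi f)=-\int f\cdot w\,\rho .$$

By the Poincaré lemma with compact supports, a $C_c^\infty$ function with zero integral is the divergence of a $C_c^\infty$ field. This settles the case where $g\in C_c^\infty$ and $\pi(g)=0$. For general tame $g$, define for $y\ne0$

$$f_0(y)=-\frac{y}{\pi(y)}\int_1^\infty t^{d-1}h(ty)\,dt .$$

Since $t^{d-1}\operatorname{div}_y(y\,h(ty))=\partial_t(t^dh(ty))$, we have $\operatorname{div}(\pi f_0)=h$ away from the origin. For $|y|\ge1$ and $t\ge1$, Assumption 2 gives

$$\frac{\pi(ty)}{\pi(y)}\le t^{a'}\exp\big(-a(t^2-1)/2\big).$$

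Differentiating under the integral, we see that $f_0$ and all its derivatives grow at most polynomially on $\{|y|\ge1\}$.

Let $\chi$ be smooth, equal to $0$ on $\{|y|\le1\}$ and to $1$ on $\{|y|\ge2\}$. Then $h-\operatorname{div}(\chi\pi f_0)$ belongs to $C_c^\infty$ and has zero integral. It therefore equals $\operatorname{div}(\pi f_1)$ for some $f_1\in C_c^\infty$. The field $f=\chi f_0+f_1$ is tame and solves the equation. ∎
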